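# Worst-Case Binary Hypothesis Testing for Leverage Score Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leverage score model holds a matrix $A\in\mathbb R^{n\times d}$, takes a bounded rescaling of its rows as a query, and returns a row index drawn in proportion to the rescaled leverage scores. Gu, Song and Yin showed that $O(\epsilon^{-2})$ queries tell $A$ from $A+\epsilon M$ when $A$ and a nondegenerate direction $M$ are fixed and $\epsilon\to0$. We determine how far this local bound extends to all pairs of models at distance at least $\epsilon$, measured modulo the symmetries of the model. The worst-case sample complexity is $\binom{d+\lceil\epsilon^{-2}\rceil}{d}^{\Theta(1)}$, with no dependence on $n$. For each fixed $d$ it is $\Theta(\epsilon^{-(4d-2)})$, so the quadratic rate holds uniformly only when $d=1$. The lower bounds use sparse, well-conditioned matrices, and the upper bounds assume only full column rank.

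## 1 Introduction

Leverage scores measure how much each row of a matrix contributes to its column space. They are the usual sampling probabilities in randomized linear algebra. Gu, Song and Yin [GSY25] made them into a query model, in analogy with softmax attention. A tester chooses row weights from a bounded range, sees one sampled index, and repeats until it can say which of two known matrices is in use.

Their upper bound is local. For fixed $A$ and $M$, it separates $A$ from $A+\epsilon M$ with $O(\epsilon^{-2}\nu^{-1})$ queries, where $\nu$ is a variance depending on $A$ and $M$, provided that $\epsilon$ is below an unspecified threshold. They point out two obstacles to a global bound: different matrices can define the same model, and matrices can differ on rows of tiny leverage.

Both obstacles are removed by comparing column spaces. Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $A$ and $B$, and set
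$$\rho(A,B)=\frac1{\sqrt d}\min_D\|P-DQD\|_F ,$$
where $D$ ranges over diagonal sign matrices. This leaves the following question.

> *How many queries distinguish every pair of leverage score models with $\rho(A,B)\ge\epsilon$?*

The answer is governed by a third obstacle. Two column spaces can agree up to signs on every small group of rows, although no single choice of signs works for all rows. We show how costly this is, and prove that nothing is worse.

### 1.1 Main Result

**Theorem 1.1** (Informal version of Theorem 3.1). *In the worst case over $n$ and over pairs with $\rho(A,B)\ge\epsilon$, the number of queries is $\binom{d+\lceil\epsilon^{-2}\rceil}{d}^{\Theta(1)}$. The constants depend only on the allowed range of weights.*

At a small constant distance, the complexity is therefore $d^{\Theta(1/\epsilon^2)}$. At $\epsilon=d^{-1/2}$, where the projections are a constant Frobenius distance apart, it is $2^{\Theta(d)}$. For fixed $d$ we find the exponent exactly.

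**Theorem 1.2** (Informal version of Theorem 4.1). *Fix $d$. Some pairs with $\rho(A,B)\ge\epsilon$ require $\Omega(\epsilon^{-(4d-2)})$ queries (lower bound), and $O(\epsilon^{-(4d-2)})$ queries suffice for all such pairs, whatever $n$ is (upper bound).*

### 1.2 Related Work

**Hypothesis Testing.** We use the characterization of sample complexity by Hellinger distance from [GSY25]. That paper also proves an $\Omega(\epsilon^{-1})$ lower bound for all pairs that are $\epsilon$-close in a different, row-wise distance. We know of no earlier upper bound for this model that is uniform over separated pairs.

**Determinantal Point Processes.** Leverage scores are the marginals of a projection determinantal point process (DPP). A symmetric DPP kernel is identifiable up to conjugation by signs [Kul12] and can be recovered from exact principal minors [RKT15].

The closest work is that of Urschel, Brunel, Moitra and Rigollet [UBMR17], who learn a kernel from whole DPP samples. Their bounds are exponential in a cycle-length parameter, and their upper bound assumes that nonzero entries are bounded away from zero. Their lower bound flips one sign on a cycle, and our cycle example adapts this idea. The same authors show that the Fisher information of a DPP can vanish or be exponentially small [BMRU17].

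Aravind et al. [ACG+26] reconstruct matrices from exact data, using a random diagonal shift and minors of order at most four. Our use of triangles after a reweighting is a quantitative relative of that step.

**Region Growing.** Cutting a graph into balls with small boundary goes back to Leighton and Rao [LR99]. Propagating labels inside the balls is standard for bipartiteness and unique games [GVY96, Tre08], and graphs of large girth are the usual obstruction. We follow this outline. Paths cannot define our balls, because their contributions to a matrix inverse may cancel, so we define the balls by a variational problem.

**Roadmap.** Section 2 sets up the model. Section 3 treats arbitrary $d$, and Section 4 treats fixed $d$. Sections 5 and 6 contain remarks and open problems. Deferred proofs are in Appendix A.

## 2 Preliminaries

Sections 2.1 and 2.2 fix notation. Section 2.3 describes the model, and Section 2.4 describes the testing problem.

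### 2.1 Notation

We write $X_{S,T}$ for a submatrix and $\|\cdot\|$ for the Euclidean or operator norm. For $z\in\mathbb C^n$, let $Z=\mathrm{Diag}(z)$ and $\partial_j=\partial/\partial z_j$.

The matrices $A,B\in\mathbb R^{n\times d}$ have rank $d$. We write $P=UU^\top$ and $Q=VV^\top$, where $U$ and $V$ have orthonormal columns. Their rows are $u_j,v_j\in\mathbb R^d$.

### 2.2 Information Theory

For distributions $p,p'$ on $[n]$, let $\mathrm{TV}=\frac12\sum_j|p_j-p_j'|$ and $H^2=\frac12\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2$. We use the standard inequalities
$$H^2\le \mathrm{TV}\le\sqrt2H,\qquad H^2\le\tfrac12\sum_j(p_j-p_j')^2/p_j .$$

### 2.3 Leverage Score Model

**Definition 2.1** ([GSY25]). Fix $\kappa>1$. On a query $w\in[1,\kappa]^n$, the model $\mathtt{Leverage}_A$ returns $j\in[n]$ with probability
$$w_j\,A_{j,*}(A^\top\mathrm{Diag}(w)A)^{-1}A_{j,*}^\top/d .$$

In [GSY25] a query is a vector $s$ with $c\le s_j^2\le C$. Scaling $w$ has no effect, so this is the same model with $w_j=C/s_j^2$ and $\kappa=C/c$. **Implicit constants may depend on $\kappa$ throughout.**

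The model is unchanged when $A$ is replaced by $DAR$, with $D$ a sign matrix and $R$ invertible. The distance $\rho$ vanishes exactly on such pairs.

Let $\alpha=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. Up to scale, $w=\mathbf 1+z$ is a valid query for every $z\in[-\alpha,\alpha]^n$. For complex $z$ with $\|z\|_\infty<1$, define
$$N(z)=(I+U^\top ZU)^{-1},\qquad G(z)=UN(z)U^\top=(I+PZ)^{-1}P=P(I+ZP)^{-1}.$$
Define $G'(z)$ from $Q$ in the same way. On the query $\mathbf 1+z$, the index $j$ has probability $(1+z_j)G_{jj}(z)/d$. The matrix $G$ is symmetric, and
$$\|G\|=\|N\|\le\frac1{1-\|z\|_\infty},\qquad |G_{jk}|\le\frac{\sqrt{P_{jj}P_{kk}}}{1-\|z\|_\infty},\qquad \partial_lG_{jk}=-G_{jl}G_{lk}.\tag{1}$$
If $z$ is supported on a set $R$, then
$$P_{R,R}=(I+P_{R,R}Z_{R,R})\,G_{R,R}=G_{R,R}\,(I+Z_{R,R}P_{R,R}).\tag{2}$$

### 2.4 Hypothesis Testing

A tester knows $A$ and $B$ and queries one of the two models, possibly adaptively. It must name that model with probability at least $2/3$ in both cases. Let
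$$\delta=\delta(A,B)=\max_wH(\mathtt{Leverage}_A(w),\mathtt{Leverage}_B(w)).$$

**Lemma 2.2** ([GSY25, Theorem 4.1]). *The optimal number of queries is $\Theta(\delta^{-2})$, with absolute constants.*

**Definition 2.3.** $\mathrm{SC}(d,\epsilon)$ is the supremum of the optimal number of queries over all $n$ and all $A,B\in\mathbb R^{n\times d}$ with $\rho(A,B)\ge\epsilon$.

Let $F(z)=\log\det(I+PZ)-\log\det(I+QZ)$, taking the holomorphic branch on $\|z\|_\infty<1$ with $F(0)=0$. Then $\partial_jF=G_{jj}-G'_{jj}$. On the real cube, $\mathrm{TV}\le\sqrt2\delta$ gives $\sum_j|\partial_jF|\le4\sqrt2\,d\delta$. Integrating from $0$, we obtain
$$|F(z)|\le3d\delta\qquad\text{for all }z\in[-\alpha,\alpha]^n.\tag{3}$$

## 3 Arbitrary Dimension

Section 3.1 states the result. Sections 3.2 and 3.3 prove its two halves.

### 3.1 General Result

Put $m=\lceil\epsilon^{-2}\rceil$ and $\mathcal B=\binom{d+m}{d}$. Note that $\mathcal B\ge d+m\ge2$.

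**Theorem 3.1.** *There are $k_1,k_2>0$, depending only on $\kappa$, such that for all $d\ge1$ and $0<\epsilon\le(600\kappa)^{-1/2}$,*
$$k_1\mathcal B^{k_1}\le \mathrm{SC}(d,\epsilon)\le\mathcal B^{k_2}.$$
*The lower bound is attained by matrices with $n\le5d/2$, at most two nonzero entries per row, and $I\preceq A^\top A,\,B^\top B\preceq\frac54I$.*

### 3.2 Lower Bound

Take a loopless multigraph on $[d]$ with degrees at most $3$ and no cycle shorter than $g\ge2$. Orient its edges arbitrarily and fix $\lambda>0$. For a signing $\sigma$ of the edges, let $A_\sigma$ have a row $e_a^\top$ for each vertex $a$, and a row $\lambda(e_a+\sigma_fe_b)^\top$ for each edge $f=(a,b)$.

Write $A_+$ for the matrix of the all-positive signing. The *frustration* $\mathrm{fr}(\sigma)$ is the minimum, over vertex signs $D_a$, of the number of edges $f=(a,b)$ with $D_aD_b\ne\sigma_f$.

**Lemma 3.2.** *If $q:=3\kappa\lambda^2\le1/8$, then*
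$$\rho(A_+,A_\sigma)^2\ge2\lambda^2\,\mathrm{fr}(\sigma)/d,\qquad\delta(A_+,A_\sigma)^2\le75\kappa^2q^{2g-1}.$$

*Proof.* **Bound on $\rho$.** We have $I\preceq A_\sigma^\top A_\sigma\preceq(1+6\lambda^2)I\preceq\frac54I$. So $N=(A_\sigma^\top A_\sigma)^{-1}$ satisfies $\|N-I\|\le1/4$. For an edge $f=(a,b)$, the projection $Q=A_\sigma NA_\sigma^\top$ has
$$Q_{af}=\lambda(N_{aa}+\sigma_fN_{ab})\ge\lambda/2,\qquad\sigma_fQ_{bf}=\lambda(N_{bb}+\sigma_fN_{ab})\ge\lambda/2 .$$
Likewise $P_{af},P_{bf}\ge\lambda/2$. If $D_aD_b\ne\sigma_f$, then one of $(DQD)_{af}$ and $(DQD)_{bf}$ is negative. That entry and its transpose contribute at least $2\lambda^2$ to $\|P-DQD\|_F^2$.

**Bound on $\delta$.** Fix $w\in[1,\kappa]^n$ and write $A_\sigma^\top\mathrm{Diag}(w)A_\sigma=\Lambda+\lambda^2J_\sigma$. Here $\Lambda\succeq I$ is diagonal and independent of $\sigma$, and $J_\sigma$ is a signed weighted adjacency matrix of norm at most $3\kappa$. The inverse satisfies $I/(2\kappa)\preceq N_\sigma\preceq I$ and
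$$N_\sigma=\sum_{k\ge0}(-\lambda^2\Lambda^{-1}J_\sigma)^k\Lambda^{-1}.$$
The $k$-th term has norm at most $q^k$, and its entries are sums over walks of length $k$.

A closed walk shorter than $g$ uses each edge an even number of times, so its sign does not depend on $\sigma$. Changing the signing therefore changes $(N_\sigma)_{aa}$ by at most $3q^g$, and changes $\sigma_f(N_\sigma)_{ab}$ by at most $3q^{g-1}$.

Since $N_\sigma\succeq I/(2\kappa)$, the probability of a vertex row has relative change at most $6\kappa q^g$. For an edge row the relative change is at most $12\kappa q^{g-1}$. The edge rows have total probability at most $(3d/2)\cdot2\kappa\lambda^2/d=q$. Hence
$$H^2\le\tfrac12\left(36\kappa^2q^{2g}+q\cdot144\kappa^2q^{2g-2}\right)\le75\kappa^2q^{2g-1}.\qquad\square$$

The next lemma is a standard greedy and counting argument in the style of [ES63].

**Lemma 3.3.** *For every integer $h\ge32$ there is a signed graph on $h$ vertices with degrees at most $3$, girth at least $g_0=\lfloor\log_2h\rfloor-2$, and frustration at least $h/30$.*

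*Proof.* Take an edge-maximal graph with the required degrees and girth, and let $e$ be its number of edges. By maximality, any two vertices of degree at most $2$ are within distance $g_0-2$. So there are at most $2^{g_0-1}\le h/8$ such vertices, and $e\ge21h/16$.

The binary entropy of $1/30$ is below $0.22$. Hence at most $2^h2^{0.22e}<2^e$ signings have frustration at most $e/30$. $\square$

*Proof of the lower bound in Theorem 3.1.* By Lemma 2.2, it suffices to find pairs with $\rho\ge\epsilon$ and $\delta^{-2}=\Omega(\mathcal B^{\Omega(1)})$.

**Case 1: $d=1$.** The pair $(1,0)^\top,(1,\epsilon)^\top$ has $\rho^2=2\epsilon^2/(1+\epsilon^2)\ge\epsilon^2$. Every query gives $H^2\le\mathrm{TV}\le\kappa\epsilon^2$, and $\mathcal B=m+1$.

**Case 2: $d\ge2$ and $\epsilon^2d\le1/(12\kappa)$.** Use a cycle of length $d$ with one negative edge, and $\lambda^2=\epsilon^2d/2$. For $d=2$ the cycle is a double edge. Lemma 3.2 gives $\rho\ge\epsilon$ and
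$$\delta^2\le75\kappa^2q^{2d-1},\qquad q=\tfrac32\kappa\epsilon^2d\le\tfrac18.\tag{4}$$
Since $m/d\le3\kappa/q$, we have $\log\mathcal B\le d+d\log(1+m/d)=O(d\log(1/q))$, which proves the claim.

**Case 3: $\epsilon^2d>1/(12\kappa)$.** Let $h=\lceil384\kappa\epsilon^2d\rceil$, so that $32\le h\le400\kappa\epsilon^2d$. Let $\ell=\lfloor2d/(3h)\rfloor$. Then $\ell\ge\lfloor1/(600\kappa\epsilon^2)\rfloor\ge1$, and so $\ell=\Omega(m)$.

In the graph of Lemma 3.3, replace each edge by a path of $\ell$ edges with the same sign product. This does not decrease the frustration, and it uses at most $3h\ell/2\le d$ vertices. Pad with isolated vertices and take $\lambda^2=1/(24\kappa)$. Lemma 3.2 gives
$$\rho^2\ge\frac h{360\kappa d}\ge\epsilon^2,\qquad\delta^2\le75\kappa^2\,8^{-\ell g_0}.$$
Finally, $\ell g_0=\Omega(m\log h)$, while $\log\mathcal B\le m+m\log(1+d/m)=O(m\log h)$. $\square$

### 3.3 Upper Bound

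We must build a sign matrix from the knowledge that $\delta$ is small. The first step is to show that squares and triangles of entries of $G$ and $G'$ nearly agree, even at complex weights. Put $r=\alpha/16\le1/32$ and
$$E_{ij}=\max_{\|z\|_\infty\le r}|G_{ij}^2-G_{ij}'^2|,\qquad E_{ijk}=\max_{\|z\|_\infty\le r}|G_{ij}G_{jk}G_{ki}-G'_{ij}G'_{jk}G'_{ki}| .$$
Let $E_i=\sum_jE_{ij}+\sum_{j,k}E_{ijk}$.

**Lemma 3.4.** *We have $\sum_iE_i\le\gamma$, where $\gamma:=24r^{-3}d^7\sqrt\delta$.*

Triangles through a row $i$ determine signs on the rows $j$ where $G_{ij}(z)$ is not too small. The main lemma chooses $z$ so that these rows form a set with small boundary. Write
$$\mu_j=P_{jj},\qquad\mu(T)=\sum_{j\in T}\mu_j,\qquad\mathrm{cut}(T)=\|P_{T,[n]\setminus T}\|_F^2 .$$
For $0<\zeta\le1$, define
$$\psi(v)=\mathrm{dist}(v,\mathbb Z)+\zeta v,\qquad L=\int_{\zeta/4}^d\frac{dv}{\psi(v)}.$$

**Lemma 3.5** (Region growing). *Let $0<\eta\le10^{-4}$ and $R\subseteq\{j:\mu_j>0\}$. Suppose that $i\in R$ satisfies $\|P_{R,i}\|^2\ge\zeta\mu_i$. Then there are a set $T\subseteq R$ and a vector $z\in\mathbb C^n$, supported on $R$ with $\|z\|_\infty<r$, such that*

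1. *$|G_{ij}(z)|\ge\theta\sqrt{\mu_i\mu_j}$ for all $j\in T$, where $\theta=e^{-L/\eta}$;*
2. *$\|G(z)_{T,R\setminus T}\|_F^2\le2800(\eta/r)\,(\mathrm{cut}(T)+\zeta\mu(T))$;*
3. *$\mu(T)\ge\zeta/8$.*

**Lemma 3.6** (Sign alignment). *In Lemma 3.5, suppose also that $Q_{jj}\le2\mu_j$ for all $j\in R$. Then there are signs $(\sigma_j)_{j\in T}$ for which*
$$\mathrm{cost}(T):=\sum_{j,k\in T}(P_{jk}-\sigma_j\sigma_kQ_{jk})^2+\|P_{T,R\setminus T}\|_F^2+\|Q_{T,R\setminus T}\|_F^2$$
*is at most $4\|G(z)_{T,R\setminus T}\|_F^2+216\,d\,\theta^{-3}E_i/\mu_i+2\gamma$.*

These three lemmas are proved in Appendices A.1–A.3.

*Proof of the upper bound in Theorem 3.1.* Let $\rho\ge\epsilon$. By Lemma 2.2, it suffices to show $\delta\ge\mathcal B^{-O(1)}$. This is immediate if $\gamma>1$, so assume $\gamma\le1$. Set $\zeta=1/(12m)$ and $\eta=r/50000$.

**Discarding rows.** Let $S$ consist of the rows with $\mu_j=0$, or $Q_{jj}>2\mu_j$, or $E_j>\sqrt\gamma\,\mu_j$. The query $w=\mathbf 1$ gives $\sum_j|P_{jj}-Q_{jj}|\le3d\delta\le\gamma$. With Lemma 3.4, this yields
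$$\mu(S)\le2\sqrt\gamma,\qquad\mathrm{tr}\,Q_{S,S}\le3\sqrt\gamma .$$

**Forming clusters.** Start with $R=[n]\setminus S$. While some $i\in R$ has $\|P_{R,i}\|^2\ge\zeta\mu_i$, apply Lemmas 3.5 and 3.6 and remove $T$ from $R$. This produces at most $8d/\zeta$ clusters. The final set $R_*$ satisfies $\|P_{R_*,R_*}\|_F^2\le\zeta d$, and so $\|Q_{R_*,R_*}\|_F^2\le\zeta d+\gamma$ by Lemma 3.4.

Let $\Sigma$ be the total cost of the clusters. A block of $P$ between two clusters appears in two cuts and in one cost. A block between a cluster and $R_*$ appears in one of each. Hence $\sum_T\mathrm{cut}(T)\le2\Sigma+\mu(S)$. Since $4\cdot2800\,\eta/r\le1/4$,
$$\Sigma\le\tfrac14\big(2\Sigma+\mu(S)+\zeta d\big)+\frac{8d}\zeta\cdot218\,d\,\theta^{-3}\sqrt\gamma .$$
It follows that $\Sigma\le\zeta d/2+O(d^2m\,\theta^{-3}\sqrt\gamma)$.

**Combining signs.** Let $D$ carry the chosen signs on the clusters and $+1$ elsewhere. Outside the diagonal blocks of the clusters, use $(x\pm y)^2\le2x^2+2y^2$. This gives
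$$\epsilon^2d\le\|P-DQD\|_F^2\le4\Sigma+2(2\zeta d+\gamma)+20\sqrt\gamma\le6\zeta d+O(d^2m\,\theta^{-3}\sqrt\gamma).$$
As $6\zeta\le\epsilon^2/2$, we get $\sqrt\gamma=\Omega(\theta^3/(dm^2))$. Equivalently, $\delta=\Omega(\theta^{12}d^{-18}m^{-8})$.

**Bounding $L$.** We have $\psi(v)\ge v$ on $[0,\frac12]$, and $\psi(v)\ge|v-k|+\zeta k/2$ on $[k-\frac12,k+\frac12]$ for $k\ge1$. Therefore
$$L\le\log\frac2\zeta+2\sum_{k=1}^d\log\Big(1+\frac{12m}k\Big)\le\log(24m)+24\sum_{k=1}^d\log\Big(1+\frac mk\Big).$$
The last sum equals $\log\mathcal B$. So $\theta\ge\mathcal B^{-O(1)}$, and hence $\delta\ge\mathcal B^{-O(1)}$. $\square$

## 4 Fixed Dimension

Section 4.1 states the exact rate, and Sections 4.2 and 4.3 prove it. Here and in Appendices A.4–A.5, constants may depend on $d$ and $\kappa$, but never on $n$.

### 4.1 General Result

**Theorem 4.1.** *For fixed $d\ge1$ and $\kappa>1$, we have $\mathrm{SC}(d,\epsilon)=\Theta(\epsilon^{-(4d-2)})$ as $\epsilon\to0$.*

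### 4.2 Lower Bound

For $d=1$, use Case 1 of Section 3.2. For $d\ge2$, Eq. (4) gives a pair with $n=2d$, $\rho\ge\epsilon$ and $\delta^2=O(\epsilon^{4d-2})$. Lemma 2.2 then gives the lower bound. The two matrices differ only in the sign of one entry.

### 4.3 Upper Bound

Let $\bar\mu_j=P_{jj}+Q_{jj}$, and delete the rows where it vanishes. Define
$$\hat P_{jk}=P_{jk}/\sqrt{\bar\mu_j\bar\mu_k},\qquad\hat Q_{jk}=Q_{jk}/\sqrt{\bar\mu_j\bar\mu_k}.$$
These entries lie in $[-1,1]$. Expectations below are over independent indices with law $\bar\mu/(2d)$. For a tuple $\mathbf j=(j_1,\dots,j_k)$ and a function $f$ of it, put
$$\Delta(\mathbf j)=\det\hat P_{\mathbf j,\mathbf j}-\det\hat Q_{\mathbf j,\mathbf j},\qquad\|f\|_{\rm mix}=\mathbb E_{j_2,\dots,j_k}\big(\mathbb E_{j_1}f^2\big)^{1/2}.$$
The single $L^2$ average is needed for the exponent $4d-2$. With $L^1$ averages alone, the argument would give $4d$.

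**Lemma 4.2.** *For every $k\ge1$, $\|\Delta\|_{\rm mix}=O(\delta)$.*

**Lemma 4.3.** *Let $X,Y$ be symmetric $k\times k$ matrices with entries in $[-1,1]$, whose corresponding principal minors differ by at most $\omega$. Then for all $\ell\le k$ and all indices $i_1,\dots,i_\ell$,*
$$|X_{i_1i_2}X_{i_2i_3}\cdots X_{i_\ell i_1}-Y_{i_1i_2}Y_{i_2i_3}\cdots Y_{i_\ell i_1}|=O_k(\omega).$$

The proofs are in Appendices A.4 and A.5.

*Proof of the upper bound in Theorem 4.1.* By Lemma 2.2, it suffices to show $\rho=O(\delta^{1/(2d-1)})$. For $d=1$, the query $w=\mathbf 1$ gives $\sum_j|u_jv_j|\ge1-\delta^2$, so
$$\rho^2=2-2\Big(\sum_j|u_jv_j|\Big)^2\le4\delta^2 .$$
From now on let $d\ge2$.

**Choosing anchors.** Draw $d$-tuples $\mathbf j$ and $\mathbf i$. Let $\omega$ be the sum of $|\Delta|$ over all nonempty subtuples of $(\mathbf j,\mathbf i)$. The mixed norm dominates the $L^1$ norm, so Lemma 4.2 gives $\|\omega\|_{\rm mix}=O(\delta)$.

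By Cauchy–Binet, $\mathbb E\det\hat P_{\mathbf i,\mathbf i}=d!/(2d)^d$. This determinant lies in $[0,1]$, so it is $\Omega(1)$ with probability $\Omega(1)$. By Markov's inequality, we can fix $\mathbf i$ such that $\det\hat P_{\mathbf i,\mathbf i}=\Omega(1)$ and $\omega$, now a function of $\mathbf j$ alone, still has $\|\omega\|_{\rm mix}=O(\delta)$.

Put $x_{ja}=\hat P_{j,i_a}$ and $y_{ja}=\hat Q_{j,i_a}$. The $d\times d$ matrix $\hat U$ with rows $u_{i_a}/\sqrt{\bar\mu_{i_a}}$ has least singular value $\Omega(1)$. The matrix $X=(\sqrt{\bar\mu_j}\,x_{ja})$ equals $U\hat U^\top$, and the columns of $Y=(\sqrt{\bar\mu_j}\,y_{ja})$ lie in the range of $Q$. So for all sign matrices $D,D'$,
$$d\rho^2\le2\|(I-DQD)U\|_F^2=O(\|X-DYD'\|_F^2)=O\Big(\sum_a\mathbb E_j(x_{ja}-D_jD'_ay_{ja})^2\Big).\tag{5}$$
Lemma 4.3 with $\ell=2$, applied to the submatrices indexed by $(\mathbf j,\mathbf i)$, gives
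$$\mathbb E_j(|x_{ja}|-|y_{ja}|)^2\le\mathbb E_j|x_{ja}^2-y_{ja}^2|=O(\delta).\tag{6}$$

**A signed graph on the anchors.** Call a row *good* if $\hat P_{jj}\ge1/4$. The other rows have $|\Delta(j)|>1/2$, so their total probability is $O(\delta)$. For good $j$, let $h(j)$ be an index $a$ maximizing $|x_{ja}|$. Then $|x_{j,h(j)}|=\Omega(1)$.

Let $\chi_{ja}$ be the sign of $x_{ja}y_{ja}$, taken to be $+1$ at zero. For $a\ne b$ and $\sigma=\pm1$, define
$$\xi_{a,b,\sigma}(j)=|x_{jb}|\cdot\mathbf 1[\,j\text{ good},\ h(j)=a,\ \chi_{ja}\chi_{jb}=\sigma\,].$$
Let $\tau=(K\delta)^{1/(2d-1)}$ for a large constant $K$. Join $a$ and $b$ by an edge of sign $\sigma$ whenever $\mathbb E\,\xi_{a,b,\sigma}^2>\tau^2$.

Suppose that this multigraph has a cycle with negative sign product. Let $a_1,\dots,a_k$ be its vertices, where $2\le k\le d$, and let $\xi_1,\dots,\xi_k$ be the functions of its edges. If $\prod_l\xi_l(j_l)>0$, consider the closed walk
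$$i_{a_1},\,j_1,\,i_{a_2},\,j_2,\,\dots,\,i_{a_k},\,j_k .$$
Its product in $\hat P$ has magnitude $\Omega(\prod_l\xi_l(j_l))$. Its product in $\hat Q$ is zero or has the opposite sign. By Lemma 4.3, $\prod_l\xi_l(j_l)=O(\omega(\mathbf j))$ for every $\mathbf j$.

Take mixed norms. Since $0\le\xi_l\le1$, we have $\mathbb E\,\xi_l\ge\mathbb E\,\xi_l^2>\tau^2$ and $\tau<1$. Thus
$$K\delta=\tau^{2d-1}\le\tau^{2k-1}<(\mathbb E\,\xi_1^2)^{1/2}\prod_{l\ge2}\mathbb E\,\xi_l=O(\delta).$$
This is false for large $K$. So every cycle is positive, and there are vertex signs $D'_a$ such that each edge $ab$ has sign $D'_aD'_b$.

**Choosing row signs.** For good $j$, set $D_j=\chi_{j,h(j)}D'_{h(j)}$. The remaining rows get arbitrary signs and contribute $O(\delta)$ to (5).

Let $j$ be good and $a=h(j)$. If $D_jD'_b=\chi_{jb}$, then the $(j,b)$ term of (5) equals $(|x_{jb}|-|y_{jb}|)^2$. Otherwise the term is at most $8x_{jb}^2+2(|x_{jb}|-|y_{jb}|)^2$. In that case $b\ne a$ and $|x_{jb}|=\xi_{a,b,-D'_aD'_b}(j)$. This function defines no edge, so its mean square is at most $\tau^2$.

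With (6), we conclude that $\rho^2=O(\delta+\tau^2)=O(\delta^{2/(2d-1)})$. $\square$

## 5 Discussion

**Practical Implications.** Our examples are consistent with the local theorem of [GSY25], because their base matrix changes with $\epsilon$. They show that the local rate cannot be made uniform, even over sparse matrices with condition number close to one. The lower bounds also apply to estimation, since an estimate with $\rho$-error below $\epsilon/2$ yields a test.

Softmax models with bounded logits behave differently. Suppose all logits lie in $[-1,1]$ for queries $\|x\|\le E$. Then every output has probability $\Theta(1/n)$, so $H^2=\Omega(n^{-1}\min_{a\in\mathbb R}\|(A-B)x-a\mathbf 1\|^2)$. The best coordinate query therefore needs only $O(dE^{-2}\epsilon^{-2})$ samples, where $\epsilon^2=n^{-1}\min_y\|A-B-\mathbf 1y^\top\|_F^2$.

**Technical Novelty.** The main new ingredient is Lemma 3.5. Its ball is a level set at the maximizer of a potential over complex row weights. The optimality conditions bound the boundary directly, so cancellations between paths never have to be analyzed.

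The binomial coefficient comes from a property of projections: a set with small boundary has nearly integer volume. The ball can therefore stall only near integer volumes, and passing volume $k$ costs $O(\log(1+m/k))$. These costs sum to $O(\log\binom{d+m}d)$.

## 6 Conclusion and Future Directions

We determined the worst-case cost of testing two separated leverage score models. The bounds match up to constants in the exponent for all $d$ and small $\epsilon$, and up to constant factors for fixed $d$.

Two questions remain. The exponents $k_1$ and $k_2$ in Theorem 3.1 are far apart, and their true dependence on $\kappa$ is not settled here. Also, our upper bounds count queries only. It would be useful to find a query attaining them in time polynomial in $n$ and $\mathcal B$.

# Appendix

**Roadmap.** Sections A.1–A.3 prove the lemmas of Section 3.3. Sections A.4 and A.5 prove those of Section 4.3.

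## A Missing Proofs

### A.1 Squares and Triangles at Complex Weights

The following consequence of Auerbach's lemma removes the dependence on $n$.

**Lemma A.1.** *Let $(Y_{\mathbf j})_{\mathbf j\in[n]^k}$ be an array in a real or complex normed space. Suppose that, for each of the $k$ positions, the $n$ slices obtained by fixing that index span a space of dimension at most $M$. Then*
$$\sum_{\mathbf j}\|Y_{\mathbf j}\|\le M^k\max_{\|h^1\|_\infty,\dots,\|h^k\|_\infty\le1}\Big\|\sum_{\mathbf j}h^1_{j_1}\cdots h^k_{j_k}Y_{\mathbf j}\Big\|.$$

*Proof.* First let $k=1$. By Auerbach's lemma, the span of the $Y_j$ has a basis of unit vectors whose coordinate functionals $\ell_a$ have norm one. For suitable scalars $h_{aj}$ of modulus one,
$$\sum_j\|Y_j\|\le\sum_a\sum_j|\ell_a(Y_j)|=\sum_a\ell_a\Big(\sum_jh_{aj}Y_j\Big)\le\sum_a\Big\|\sum_jh_{aj}Y_j\Big\|.$$
For larger $k$, apply this to the slices in the first position, each normed by the sum of the norms of its entries. Contracting that position preserves the dimension bounds in the others, so induction applies. $\square$

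*Proof of Lemma 3.4.* For $\|z\|_\infty\le1/2$, the eigenvalues of $U^\top ZU$ and $V^\top ZV$ have modulus at most $1/2$. So $|F(z)|\le2d\log2\le3d$.

Let $\|z\|_\infty\le\alpha/4$ and $f(\lambda)=F(\mathrm{Re}\,z+\lambda\,\mathrm{Im}\,z)$. Then $|f|\le3d$ on the upper half-disc of radius $3$. By (3), $|f|\le3d\delta$ on its diameter. The two-constants theorem [Ran95] gives $|f(\lambda)|\le3d\,\delta^{\varpi}$, where $\varpi$ is the harmonic measure of the diameter seen from $\lambda$. At $\lambda=\sqrt{-1}$ we have $\varpi=1-\frac4\pi\arctan\frac13>\frac12$. Hence $|F(z)|\le3d\sqrt\delta$.

Now let $\|z\|_\infty\le r$, $k\le3$ and $\|h^s\|_\infty\le1$. Cauchy's estimate for $F(z+\sum_s\lambda_sh^s)$ on $|\lambda_s|\le r$ gives
$$\Big|\sum_{\mathbf j}h^1_{j_1}\cdots h^k_{j_k}\,\partial_{j_1}\cdots\partial_{j_k}F(z)\Big|\le3d\sqrt\delta\,r^{-k}.$$
By (1),
$$\partial_i\partial_jF=-(G_{ij}^2-G_{ij}'^2),\qquad\partial_i\partial_j\partial_kF=2(G_{ij}G_{jk}G_{ki}-G'_{ij}G'_{jk}G'_{ki}).$$
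View these as arrays of functions on $\|z\|_\infty\le r$, with the supremum norm. In any position, the slice with index $j$ is a fixed linear function of $(u_ju_j^\top,v_jv_j^\top)$. So Lemma A.1 applies with $M=2d^2$, and
$$\sum_iE_i\le(12d^5r^{-2}+12d^7r^{-3})\sqrt\delta\le\gamma.\qquad\square$$

### A.2 Region Growing

*Proof of Lemma 3.5.* Indices range over $R$. The vector $z$ ranges over complex vectors supported on $R$ with $\|z\|_\infty<r$. For $t\ge0$, define
$$f_j=e^{3t/4}\frac{G_{ij}(z)}{\sqrt{\mu_i\mu_j}},\qquad\phi_j=|f_j|^{4/3},$$
$$\Phi(t,z)=\sum_j\mu_j\log(1+\phi_j)+\sum_l\mu_l\log\Big(1-\frac{|z_l|^2}{r^2}\Big).$$
The function $\Phi$ is convex in $t$, with derivative
$$v(t,z)=\sum_j\mu_j\frac{\phi_j}{1+\phi_j}\le d .$$

At $t=0$ we have $|f_j|\le32/31$ by (1), and so $\phi_j/(1+\phi_j)\ge|f_j|^2/3$. Using (2),
$$v(t,z)\ge v(0,z)\ge\frac{\|G_{R,i}\|^2}{3\mu_i}\ge\frac{\|P_{R,i}\|^2}{3(1+r)^2\mu_i}\ge\frac\zeta4 .$$

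**Step 1: choosing $t$ and $z$.** Call $(t,z)$ *optimal* if $z$ maximizes $\Phi(t,\cdot)$. The second sum in $\Phi$ tends to $-\infty$ at the boundary. So optimal pairs exist for every $t$, and those with $t$ in a compact interval form a compact set.

Let $\Gamma(v)=\int_{\zeta/4}^vdu/\psi(u)\in[0,L]$. Among optimal pairs, choose one that maximizes $\Gamma(v(t,z))-\eta t$. This objective is nonnegative at $t=0$ and negative for $t>L/\eta$. Hence the maximum is attained, and $t\le L/\eta$.

At this pair, put $v=v(t,z)$ and
$$T=\{j:\phi_j>1\},\qquad b=\sum_{j\in T}\mu_j\phi_j^{-1}+\sum_{j\in R\setminus T}\mu_j\phi_j^{1/2}.$$
Property 1 follows from $t\le L/\eta$. Comparing term by term also gives $|v-\mu(T)|\le b$.

**Step 2: $b$ is small.** For $s\ge0$, take an optimal pair $(t+s,z')$ and let $v'=v(t+s,z')$. Our choice gives $\Gamma(v')\le\Gamma(v)+\eta s$. The function $\psi$ is $2$-Lipschitz, so if $v'\ge v$ then
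$$\eta s\ge\int_v^{v'}\frac{du}{\psi(v)+2(u-v)}=\frac12\log\Big(1+\frac{2(v'-v)}{\psi(v)}\Big).$$
In every case, then, $v'-v\le\psi(v)(e^{2\eta s}-1)/2\le\eta\,\psi(v)\,se^{s/4}$.

By optimality and convexity,
$$\Phi(t+s,z)\le\Phi(t+s,z')\le\Phi(t,z')+sv'\le\Phi(t,z)+sv'.$$
So $W(s):=\Phi(t+s,z)-\Phi(t,z)-sv$ is at most $\eta\,\psi(v)\,s^2e^{s/4}$. Also $W(0)=W'(0)=0$ and
$$W''(s)=\sum_j\mu_j\frac{e^s\phi_j}{(1+e^s\phi_j)^2}.$$
Integrating by parts twice and substituting $u=e^{s/2}\sqrt{\phi_j}$, we get
$$128\,\eta\,\psi(v)\ge\int_0^\infty e^{-s/2}W(s)\,ds=8\sum_j\mu_j\sqrt{\phi_j}\int_{\sqrt{\phi_j}}^\infty\frac{du}{(1+u^2)^2}\ge\frac23\,b .$$
The last step uses $(1+u^2)^2\le4u^4$ for $u\ge1$. Thus $b\le192\,\eta\,\psi(v)$.

Since $\psi(v)\le2v$, we get $b\le v/2$. So $\mu(T)\ge v/2\ge\zeta/8$, which is property 3.

Since $\psi(v)\le\psi(\mu(T))+2b$, we also get $b\le200\,\eta\,\psi(\mu(T))$. Let $\lambda_a\in[0,1]$ be the eigenvalues of $P_{T,T}$. Because $P^2=P$,
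$$\mathrm{cut}(T)=\sum_a\lambda_a(1-\lambda_a)\ge\tfrac12\sum_a\min\{\lambda_a,1-\lambda_a\}\ge\tfrac12\,\mathrm{dist}(\mu(T),\mathbb Z).$$
Therefore $b\le400\,\eta\,(\mathrm{cut}(T)+\zeta\mu(T))$. For property 2, it remains to prove
$$\|G_{T,R\setminus T}\|_F^2\le7b/r.\tag{7}$$

**Step 3: vanishing entries.** From now on $t$ is fixed. Each $f_j$ is holomorphic in $z$, and (1) gives
$$\partial_lf_j=-f_l\sqrt{\mu_l/\mu_j}\;G_{lj}.\tag{8}$$
Let $R_0=\{j:f_j(z)=0\}$. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0=\sum_{j\in R_0}\mu_j\log(1+\phi_j)$.

The function $\Phi_0$ is nonnegative and vanishes at $z$. So $z$ also maximizes $\Phi_1$, which is smooth near $z$. It follows that
$$\Phi_0(z+h)\le\Phi_1(z)-\Phi_1(z+h)=O(\|h\|^2).$$
As $4/3<2$, this forces $\partial_lf_j(z)=0$ for all $j\in R_0$ and $l\in R$. By (8), $G_{lj}=0$ for $l\in T$ and $j\in R_0$. These columns contribute nothing to (7), and sums over $j$ below omit $R_0$.

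**Step 4: the first-order condition.** Let
$$y_j=\frac{\sqrt{\mu_j}\,\phi_j}{(1+\phi_j)f_j}\quad\text{for }j\in R\setminus R_0,$$
and let $y_j=0$ elsewhere. Then $\|y\|^2=\sum_j\mu_j\phi_j^{1/2}(1+\phi_j)^{-2}\le b$. By (8), the equation $\partial_l\Phi_1=0$ reads
$$-\frac23f_l\sqrt{\mu_l}\,(Gy)_l=\frac{\mu_l\bar z_l}{r^2-|z_l|^2}.$$

Put $\beta_l=r^2/(r^2-|z_l|^2)^2$. Splitting according to whether $|z_l|^2\le r^2/2$ shows that
$$\beta_l\le\frac4{r^2}+\frac{2|z_l|^2}{(r^2-|z_l|^2)^2}.$$
On $T$ we have $|f_l|^{-2}\le\phi_l^{-1}$. Hence
$$\sum_{l\in T}\frac{\mu_l\beta_l}{|f_l|^2}\le\frac{4b}{r^2}+\frac89\|Gy\|^2\le\frac{5b}{r^2}.\tag{9}$$

**Step 5: the second-order condition.** For every $h\in\mathbb C^R$, the Laplacian of $\lambda\mapsto\Phi_1(z+\lambda h)$ is nonpositive at $\lambda=0$. On this complex line, $\log\phi_j=\frac23\log|f_j|^2$ is harmonic near $0$. The condition is therefore
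$$\frac49\sum_j\mu_j\frac{\phi_j}{(1+\phi_j)^2}\,\frac{|\sum_lh_l\partial_lf_j|^2}{|f_j|^2}\le\sum_l\mu_l\beta_l|h_l|^2 .$$

For each $a\in[d]$, take $h_l=U_{la}/(f_l\sqrt{\mu_l})$ on $T$ and $h_l=0$ elsewhere. Add the $d$ resulting inequalities. With $q_j=\sum_{l\in T}G_{lj}u_l\in\mathbb C^d$, Eqs. (8) and (9) give
$$\frac49\sum_j\frac{\phi_j^{-1/2}}{(1+\phi_j)^2}\|q_j\|^2\le\frac{5b}{r^2},\qquad\text{and so}\qquad\sum_{j\notin T}\phi_j^{-1/2}\|q_j\|^2\le\frac{45b}{r^2}.$$

Finally, $G_{lj}=u_l^\top Nu_j$, which gives
$$\sum_{l\in T}|G_{lj}|^2=q_j^\top\overline{Nu_j}\le\frac{32}{31}\sqrt{\mu_j}\,\|q_j\|.$$
By Cauchy–Schwarz,
$$\|G_{T,R\setminus T}\|_F^2\le\frac{32}{31}\Big(\sum_{j\notin T}\mu_j\phi_j^{1/2}\Big)^{1/2}\Big(\sum_{j\notin T}\phi_j^{-1/2}\|q_j\|^2\Big)^{1/2}\le\frac{32\sqrt{45}}{31}\cdot\frac br\le\frac{7b}r .$$
This proves (7). $\square$

### A.3 Sign Alignment

*Proof of Lemma 3.6.* For $j,k\in R$, let $\hat G_{jk}=G_{jk}(z)/\sqrt{\mu_j\mu_k}$ and $\hat G'_{jk}=G'_{jk}(z)/\sqrt{\mu_j\mu_k}$. By (1), all these numbers have modulus at most $3$.

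For $j\in T$, put $a_j=\hat G_{ij}$ and $a'_j=\sigma_j\hat G'_{ij}$. Choose $\sigma_j$ so that $|a_j-a_j'|\le|a_j+a_j'|$. Then $|a_j+a'_j|\ge|a_j|\ge\theta$, and so
$$|a_j-a'_j|\le\frac{E_{ij}}{\theta\mu_i\mu_j}.$$

For $j,k\in T$, put $c=\hat G_{jk}$ and $c'=\sigma_j\sigma_k\hat G'_{jk}$. The identity
$$a_ja_k(c-c')=(a_ja_kc-a'_ja'_kc')+(a'_ja'_k-a_ja_k)c'$$
gives
$$|c-c'|\le\frac1{\theta^3\mu_i}\Big(\frac{E_{ijk}}{\mu_j\mu_k}+\frac{9E_{ij}}{\mu_j}+\frac{9E_{ik}}{\mu_k}\Big).$$
Since $|c-c'|^2\le6|c-c'|$ and $\mu(T)\le d$,
$$\sum_{j,k\in T}|G_{jk}-\sigma_j\sigma_kG'_{jk}|^2\le108\,d\,\theta^{-3}E_i/\mu_i.\tag{10}$$

Now restrict all matrices to $R\times R$. Let $X$ be diagonal, with entries $\sigma_j$ on $T$ and $0$ on $R\setminus T$. Then $\mathrm{cost}(T)=\|PX-XQ\|_F^2$. As $X$ commutes with $Z$, Eq. (2) and its analogue for $Q$ give
$$PX-XQ=(I+PZ)(GX-XG')(I+ZQ).$$
So $\mathrm{cost}(T)\le(1+r)^4\|GX-XG'\|_F^2\le2\|GX-XG'\|_F^2$.

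The last squared norm equals the left side of (10) plus $\|G_{T,R\setminus T}\|_F^2+\|G'_{T,R\setminus T}\|_F^2$. By Lemma 3.4, $\|G'_{T,R\setminus T}\|_F^2\le\|G_{T,R\setminus T}\|_F^2+\gamma$. The claim follows. $\square$

### A.4 Principal Minors in the Mixed Norm

*Proof of Lemma 4.2.* For $k>d$ both determinants vanish, so let $k\le d$. Put $p(z)=\det(I+PZ)$ and $p'(z)=\det(I+QZ)$. Define the norm $\|y\|_*^2=\sum_jy_j^2/\bar\mu_j$.

Let $z\in[-\alpha,\alpha]^n$. Then $G_{jj},G'_{jj}\ge0$ and $G_{jj}+G'_{jj}\le2\bar\mu_j$. Hence
$$\|\mathrm{diag}(G-G')\|_*^2\le4\sum_j\Big(\sqrt{G_{jj}}-\sqrt{G'_{jj}}\Big)^2\le16d\delta^2 .$$
Also $0<p,p'\le(3/2)^d$, so (3) gives $|p-p'|=O(\delta)$. Since
$$\nabla(p-p')=p\,\mathrm{diag}(G-G')+(p-p')\,\mathrm{diag}(G'),$$
we get $\|\nabla(p-p')\|_*=O(\delta)$ throughout the cube.

Fix $h^2,\dots,h^k\in[-1,1]^n$. The map $\lambda\mapsto\nabla(p-p')(\sum_s\lambda_sh^s)$ is a polynomial of degree less than $d$, and its norm is $O(\delta)$ when all $|\lambda_s|\le\alpha/d$. By Lagrange interpolation, its coefficients have norm $O(\delta)$. The coefficient of $\lambda_2\cdots\lambda_k$ is the vector whose $j_1$-th entry is
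$$\sum_{j_2,\dots,j_k}h^2_{j_2}\cdots h^k_{j_k}\big(\det P_{\mathbf j,\mathbf j}-\det Q_{\mathbf j,\mathbf j}\big).$$

A Gram determinant is a quadratic form in each of its vectors. So Lemma A.1 applies in the positions $j_2,\dots,j_k$ with $M=2d^2$, and gives
$$\sum_{j_2,\dots,j_k}\big\|(\det P_{\mathbf j,\mathbf j}-\det Q_{\mathbf j,\mathbf j})_{j_1\in[n]}\big\|_*=O(\delta).$$
The left side equals $(2d)^{k-1/2}\|\Delta\|_{\rm mix}$. $\square$

### A.5 Products Along Closed Walks

*Proof of Lemma 4.3.* Constants here depend only on $k$. All polynomials below have $k$ variables and bounded degree, and we use the $\ell_1$ norm of their coefficients. A product of nonzero polynomials is nonzero, so compactness gives $\|fg\|=\Theta(\|f\|\|g\|)$. Write $f\approx g$ for $\|f-g\|=O(\omega)$.

Define
$$p=\det(I+XZ),\qquad g_{ij}=p\cdot\big((I+XZ)^{-1}X\big)_{ij},\qquad\mathcal L_lf=f\,\partial_lp-p\,\partial_lf .$$
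Define $p'$, $g'_{ij}$ and $\mathcal L'_l$ from $Y$ in the same way. Each $g_{ij}$ is a polynomial of bounded norm. The derivative formula in (1) holds for any symmetric matrix, so
$$g_{ii}=\partial_ip,\qquad\mathcal L_lg_{ij}=g_{il}g_{lj}.$$
The coefficients of $p$ are the principal minors of $X$. Hence $p\approx p'$, and $\mathcal L_l-\mathcal L_l'$ has norm $O(\omega)$. It follows that $g_{ii}\approx g'_{ii}$ and $g_{ij}^2=\mathcal L_jg_{ii}\approx g_{ij}'^2$.

For a closed walk $i_1,\dots,i_\ell$, let $f_s=g_{i_si_{s+1}}$ and $f'_s=g'_{i_si_{s+1}}$, with indices taken cyclically. We prove $\prod_sf_s\approx\prod_sf'_s$ by induction on $\ell$. Evaluating at $z=0$ then proves the lemma. The case $\ell=1$ was shown above.

Assume the statement for a given walk. We claim that every multilinear map $\mathcal M$ of bounded norm satisfies
$$\mathcal M(f_1,\dots,f_\ell)\approx\mathcal M(f'_1,\dots,f'_\ell).\tag{11}$$

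Let $n_s=\|f_s\|+\|f'_s\|$, and let $s_0$ minimize $n_s$. For each $s\ne s_0$ we may assume $\|f_s-f'_s\|\le\|f_s+f'_s\|$, because negating both $f'_s$ and $f'_{s_0}$ changes no multilinear expression. Then $\|f_s+f'_s\|\ge n_s/2$. Since $f_s^2\approx f_s'^2$,
$$\|f_s-f_s'\|\,\|f'_{s_0}\|\le\|f_s-f'_s\|\,n_s=O(\omega).$$

So we can replace $f'_s$ by $f_s$ for all $s\ne s_0$, one at a time, changing any bounded multilinear expression by $O(\omega)$. Applying this to the product, and using the inductive hypothesis, gives
$$\|f_{s_0}-f'_{s_0}\|\prod_{s\ne s_0}\|f_s\|=O(\omega).$$
This bounds the effect on $\mathcal M$ of the last replacement, that of $f'_{s_0}$ by $f_{s_0}$. Thus (11) holds.

Apply (11) to $\mathcal M(f_1,\dots,f_\ell)=f_1\cdots f_{\ell-1}\,\mathcal L_lf_\ell$, and then replace $\mathcal L_l$ by $\mathcal L'_l$ on the primed side. This gives the statement for the walk $i_1,\dots,i_\ell,l$ and completes the induction. $\square$
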